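# Truncated Beta Process Posteriors and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing truncation bounds for the beta process show that $O(\ln M)$ atoms suffice for $M$ observations drawn from the prior. We bound the truncation error of the posterior for a given data set. In the linear-Gaussian feature model, $M^{1/3+o(1)}$ atoms suffice for every light-tailed data set, and the exponent is exact. There are i.i.d. data on which the posterior uses order $(M/\ln M)^{1/3}$ features, so that no prior with fewer atoms can approximate it. For data from a limit of the model, the exact exponent is $1/5$ and the worst-case contraction rate is $M^{-2/5+o(1)}$. In all of these cases, $O(\ln M)$ *rounds* of the stick-breaking construction suffice.

## 1 Introduction

The beta process (Hjort, 1990) is the random measure behind the Indian buffet process (Griffiths and Ghahramani, 2006; Thibaux and Jordan, 2007). It has infinitely many atoms, and inference algorithms often keep finitely many. Following Doshi-Velez et al. (2009), Paisley, Blei and Jordan (2012) bounded the effect of this truncation on the marginal law of $M$ observations. Campbell et al. (2019), Lee et al. (2023) and Nguyen et al. (2024) extended such bounds to other priors and approximations. The resulting rule for the beta process is to keep $O(\ln M)$ atoms.

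These bounds average over data generated by the prior, whereas a truncation is used to compute the posterior for one data set. Zhu et al. (2020) point out that the posterior error is unknown. For Dirichlet process mixtures, Ascolani (2026) recently gave conditions under which a logarithmic truncation also reproduces the posterior clustering. For feature models, the frequentist results we know of assume a true feature structure (Chen et al., 2016; Ohn and Kim, 2022). The question remains of how many atoms the posterior needs on arbitrary data.

In this paper we answer this question for the linear-Gaussian model. We first bound the posterior truncation error, for a general likelihood, in terms of the regret of the prior (Section 3). We then show that the regret is at most $M^{1/3+o(1)}$ on every light-tailed data set (Section 4). Section 5 proves that the exponent is attained, and treats data from a limit of the model. The number of features used by the posterior is as follows.

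| Data | Upper bound | Order attained |
|---|---|---|
| drawn from the prior (known) | $O(\ln M)$ | $\ln M$ |
| i.i.d. from a limit of the model | $M^{1/5+o(1)}$ | $(M/\ln M)^{1/5}$ |
| any light-tailed data set | $M^{1/3+o(1)}$ | $(M/\ln M)^{1/3}$ |

The exponents come from the signs in $\ln(1+\rho x)=\rho x-\rho^2x^2/2+\rho^3x^3/3-\cdots$. Suppose $K$ copies of a feature $\theta$ imitate a Poisson count. The error of order $K^{-1}$ at $2\theta$ is negative, so one more atom cancels it. The error of order $K^{-2}$ at $3\theta$ is positive, and no atom cancels it. Balancing a likelihood loss $M/K^2$ against a prior cost $K\ln K$ gives the cube root.

## 2 The Beta Process

Let $\alpha>0$, and let $\mu$ be a non-atomic measure of mass $\gamma$. The atoms $(\theta_k,\pi_k)$ of $H\sim\mathrm{BP}(\alpha,\mu)$ form a Poisson process with mean measure
$$\nu(d\theta,d\pi)=\alpha\pi^{-1}(1-\pi)^{\alpha-1}d\pi\,\mu(d\theta).$$
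We write $\rho_k=\pi_k/(1-\pi_k)$ for the odds. Given $H$, each of $X_1,\dots,X_M$ contains each $\theta_k$ independently with probability $\pi_k$. We take $M\ge3$.

Mark each atom with its pattern of use $z\in\{0,1\}^M$. The result is a Poisson process (Kingman, 1993) with mean measure
$$\nu(d\theta,d\pi)\,\pi^{|z|}(1-\pi)^{M-|z|}.\tag{1}$$
An atom is *observed* if $z\neq0$. The number $K_+$ of observed atoms is a priori Poisson with mean $\xi=\gamma\sum_{n=0}^{M-1}\alpha/(\alpha+n)=O(\ln M)$.

### 2.1 Stick-breaking and truncation

The construction of Paisley et al. (2010) generates $H$ in independent rounds. Each round has $\mathrm{Poisson}(\gamma)$ atoms, with locations drawn from $\mu/\gamma$. An atom in round $i$ has weight $\pi=Vw$, where $V\sim\mathrm{Beta}(1,\alpha)$ and $-\ln w\sim\mathrm{Gamma}(i-1,\alpha)$ are independent. In round one, $w=1$.

We use two facts from Paisley, Blei and Jordan (2012). For $i\ge2$, the pair $(\pi,w)$ has density
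$$\frac{\alpha^i}{(i-2)!}\,w^{-1}(-\ln w)^{i-2}(w-\pi)^{\alpha-1},\qquad 0<\pi<w<1.\tag{2}$$
Also, the expected total weight after round $R$ is $\gamma(\alpha/(1+\alpha))^R$.

The data $\mathbf Y=(Y_1,\dots,Y_M)$ are conditionally independent, with densities $f(\cdot\mid X_n)$. Let $p_H$ be the density of $Y_1$ given $H$, and put
$$L(H)=\prod_{n}p_H(Y_n),\qquad \mathbf m_\infty=\mathbb E\,L(H),\qquad \Delta=\ln(L_{\max}/\mathbf m_\infty).$$
Here $L_{\max}$ is the supremum of $L(H)$ over all atomic measures with weights in $[0,1]$ and finite mass. We call $\Delta$ the *regret*. The *posterior error* of an approximate prior is the total variation distance between the exact and approximate posterior laws of $X_{1:M}$.

### 2.2 The linear-Gaussian model

From Section 4 onward, $\mu=\gamma N(0,\tau^2I)$ on $\mathbb R^D$ and
$$Y_n=\sum_{\theta\in X_n}\theta+\epsilon_n,\qquad \epsilon_n\sim N(0,I).$$
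Any known noise variance can be rescaled to one. Let $\varphi$ be the noise density. Since $p_H\le\varphi(0)\le1$ and $\mathbb P(K_+=0)=e^{-\xi}$, every data set satisfies
$$\Delta\le\xi+\tfrac12\textstyle\sum_n|Y_n|^2.\tag{3}$$

A *Bernoulli sum* with $K$ terms is a vector $S=b+\sum_{k\le K}z_k\theta_k$ with independent $z_k\sim\mathrm{Bernoulli}(\pi_k)$. Its *size* is the largest of $2$, $\max_k|\theta_k|$, $|\mathbb ES|$ and $\mathbb E|S-\mathbb ES|^2$. The density $p_S(y)=\mathbb E\varphi(y-S)$ is 1-Lipschitz, and Jensen's inequality gives
$$p_S(y)\ge\varphi(0)\exp(-\mathbb E|y-S|^2/2).\tag{4}$$
The shift $b$ is an atom of weight one, so by continuity $L_{\max}$ is the supremum of $L(S)=\prod_np_S(Y_n)$. The identity $z\theta=\theta+(1-z)(-\theta)$ lets us assume $\pi_k\le1/2$.

Positive constants $c,C$ may change from line to line. They depend only on $D,\alpha,\gamma,\tau$ and on the bound $B$ below or the data distribution.

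## 3 Posterior Truncation from the Poisson Process

The results of this section hold for any $f$ and any data with $\Delta<\infty$.

**Theorem 1**

*(a) $\mathbb E[K_+\mid\mathbf Y]\le\Delta+2\xi$, and $\mathbb P(K_+\ge k\mid\mathbf Y)\le e^{\Delta}(e\xi/k)^k$ for $k\ge\xi$.*

*(b) A truncation that discards atoms of total weight $t=t(H)$ has posterior error at most $7Me^{\Delta}\,\mathbb Et$, where the expectation is under the prior.*

*(c) Truncation after round $R$ has posterior error at most*
$$(\Delta+2\xi)\Big(1+\frac M\alpha\Big)\Big(\frac{\alpha}{1+\alpha}\Big)^R.$$

*Proof.* (a) Multiplying $\mu$ by $s\ge1$ multiplies (1) by $s$. This changes the law of $X_{1:M}$ by the density $s^{K_+}e^{-(s-1)\xi}$. If $\mathbf m^{(s)}$ is the new marginal likelihood, then
$$\mathbb E[s^{K_+}\mid\mathbf Y]=e^{(s-1)\xi}\,\mathbf m^{(s)}/\mathbf m_\infty.\tag{5}$$
Now $\mathbf m^{(s)}\le L_{\max}$. Apply Jensen's inequality with $s=e$ and Markov's inequality with $s=k/\xi$.

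(b) Fix $H$, and let $H'$ be the part kept. Let $a_H$ be the law of $X_{1:M}$ given $H$, multiplied by $\prod_nf(Y_n\mid X_n)$. Its mass is $L(H)$. We claim that $\|a_H-a_{H'}\|_1\le7MtL_{\max}$. This is clear if $t=0$ or $t>1/(2M)$.

Otherwise, write $a_H=q(a_{H'}+a')$. Here $q=\prod(1-\pi_k)^M\ge1-Mt$, with the product over discarded atoms, and $a'$ collects the patterns that use a discarded atom. The mass $|a'|$ is a power series in the discarded odds, with nonnegative coefficients and no constant term. These odds sum to at most $2t$. Multiplying them by $s=1/(2Mt)\ge1$ gives a measure with likelihood at least $e^{-1}s|a'|$. Hence $|a'|\le2eMtL_{\max}$, and the claim follows since $1+2e<7$.

Average the claim over $H$. The total variation distance between the two normalized averages is at most their unnormalized $L_1$ distance divided by $\mathbf m_\infty$.

(c) Let $E$ be the event that an atom after round $R$ is observed. Rounds are independent, so the truncated posterior is the exact posterior conditioned on $E^c$. The error is therefore at most $\mathbb P(E\mid\mathbf Y)$.

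By (2), given $(\pi,w)$ with $w<1$, the round is $2+\mathrm{Poisson}(-\alpha\ln w)$. Summing (2) over $i$ and integrating gives
$$\mathbb P(w\le x\mid\pi)=(1-\pi/x)^\alpha(1-\pi)^{1-\alpha},\qquad\pi<x<1.$$
This decreases in $\pi$, so the round is stochastically decreasing in $\pi$.

Given $X_{1:M}$ and $\mathbf Y$, an atom used $j$ times has a $\mathrm{Beta}(j,M-j+\alpha)$ weight, which is stochastically increasing in $j$. Its chance of lying after round $R$ is thus largest for $j=1$. By (1), that chance is at most $(\alpha/(1+\alpha))^R$ divided by $\alpha/(\alpha+M-1)$. Sum over the observed atoms and use (a). $\square$

Together with (3), part (c) is an explicit posterior guarantee for every linear-Gaussian data set. For lower bounds we need a counterpart to (a).

**Lemma 1 (few observed atoms)** *For each $k$ there is a distribution $Q_k$ on measures with at most $k$ atoms, not depending on the data, such that*
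$$\mathbb P(K_+\le k\mid\mathbf Y)\,\mathbf m_\infty\le M^C\textstyle\int L\,dQ_k.$$

*Proof.* By (1), the left side is $\sum_{j\le k}(e^{-\xi}/j!)\int L^\circ\,d\nu^{\otimes j}$, where $L^\circ(H)$ is the part of $L(H)$ in which every atom is observed. Let $H^\uparrow$ be $H$ with each weight below $1/M$ raised to $1/M$. For $\pi<1/M$ and $|z|\ge1$,
$$\pi^{|z|}(1-\pi)^{M-|z|}\le eM\pi\,M^{-|z|}(1-1/M)^{M-|z|}.$$
Hence $L^\circ(H)\le L(H^\uparrow)\prod_l e\min(1,M\pi_l)$. Since $\int\min(1,M\pi)\,d\nu\le C\ln M$, the resulting measure on $H^\uparrow$ has mass at most $M^C$. Normalize it. $\square$

## 4 The Regret of the Linear-Gaussian Model

We now fix any data set with
$$M^{-1}\textstyle\sum_n|Y_n|^2\le B,\qquad\max_n|Y_n|\le T,\tag{6}$$
where $T\ge1$, and we put $\ell=T\ln M$. We first give three lemmas, and then combine them to bound $\Delta$.

### 4.1 Simplifying a Bernoulli sum

The first lemma gives the prior cost of a Bernoulli sum. Its proof is in the appendix.

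**Lemma 2 (prior cost)** *If $S$ has at most $K\ge1$ terms and size at most $A$, and $\max_n|Y_n|\le T$, then*
$$\ln\mathbf m_\infty\ge\ln L(S)-CK\big(A^2+\ln(MKT)\big).$$

A good fit may use very long features that cancel one another. The second lemma shortens them. It uses the gradient function familiar from mixture likelihoods (Lindsay, 1983).

**Lemma 3 (localization)** *Under (6), there are Bernoulli sums $S$ and $S_1$ such that $L(S)\ge L_{\max}/e$, the size of $S_1$ is at most $C\ell^C$, and $p_{S_1}(Y_n)\ge p_S(Y_n)-1/M$ for all $n$.*

*Proof.* Take a sum with likelihood at least $L_{\max}/e$, and maximize over its weights with its locations fixed. Delete terms of weight zero, absorb terms of weight one into the shift, and arrange that $\pi_k\le1/2$. Call the result $S$, with density $p$. Comparison with the sum $0$ gives
$$\max_np(Y_n)\ge c_0:=\varphi(0)e^{-1-B/2}.\tag{7}$$
So $p\ge c_0/2$ on a ball of radius $c_0/2$.

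*The total weight.* Esseen (1968) showed that a sum of independent real variables $U_k$ falls in any unit interval with probability at most $C(\sum_k\mathbb E\min\{1,(U_k-U_k')^2\})^{-1/2}$, where $U_k'$ is an independent copy of $U_k$. Applied to each coordinate of $S+\epsilon$, this gives
$$\textstyle\sum_k\pi_k\min(1,|\theta_k|^2)\le C.\tag{8}$$

*The locations.* Define $G(\theta)=M^{-1}\sum_np(Y_n-\theta)/p(Y_n)$. Adding a term at $\theta$ with odds $1/M$ multiplies the likelihood by at least $(1+G(\theta))/e$. Hence $G\le e^2$ everywhere.

Let $q$ be the density without term $k$, so that $p=(1-\pi_k)q+\pi_kq(\cdot-\theta_k)$. Stationarity in $\pi_k$ gives $\sum_nq(Y_n-\theta_k)/p(Y_n)=M$. Since $q\le2p$, we obtain $G(\theta_k)\ge1/2$.

Let $\sigma=M^{-1}\sum_n\delta_{Y_n}/p(Y_n)$. Since $G\le e^2$, every ball of radius $c_0/2$ has $\sigma$-mass at most $2e^2/c_0$. Thus $\sigma*\varphi\le C$ everywhere, and $\sigma*\varphi\le1/4$ outside the ball of radius $T'=T+C$ about the origin. But $G(\theta)=\mathbb E(\sigma*\varphi)(S+\theta)$, so
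$$\mathbb P(|S+\theta_k|\le T')\ge c\quad\text{for every }k.$$
These events are disjoint for locations more than $2T'$ apart. The $\theta_k$ therefore lie in $J\le C$ balls of radius $2T'$, with centers $x_1,\dots,x_J$.

*Moving the centers.* Assign each term with $|\theta_k|>1$ to one such center $x_{j(k)}$. Let $N_j$ be the sum of the $z_k$ assigned to $x_j$. For a constant vector $x_0$,
$$S=x_0+\sum_jN_jx_j+S',\qquad S'=\sum_{|\theta_k|>1}z_k(\theta_k-x_{j(k)})+\sum_{|\theta_k|\le1}(z_k-\pi_k)\theta_k.$$
By (8) and Bernstein's inequality, with probability at least $1-1/(2M)$ we have $\sum_jN_j\le C\ln M$ and $|S'|\le C\ell$.

Call an integer vector $(n_j)\in[0,C\ln M]^J$ *relevant* if $|x_0+\sum_jn_jx_j|\le C'\ell$. Choose $C'$ so large that, on the event above, $\varphi(Y_n-S)\le1/(2M)$ unless $(N_j)$ is relevant. Consider the equations
$$x_0'+\textstyle\sum_jn_jx_j'=x_0+\sum_jn_jx_j,\qquad(n_j)\text{ relevant}.$$
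They are consistent and have boundedly many unknowns. Their coefficients are integers of order at most $\ln M$, and their right sides have norm at most $C'\ell$. Cramer's rule, applied to a maximal nonsingular submatrix, gives a solution with $|x_j'|\le C\ell^C$.

Put $S_1=x_0'+\sum_jN_jx_j'+S'$. This is a Bernoulli sum, and (8) bounds its size by $C\ell^C$. It equals $S$ whenever $(N_j)$ is relevant, which gives the inequality between densities. $\square$

The third lemma reduces the number of terms. Matching moments by Carathéodory's theorem is standard for mixtures (Ghosal and van der Vaart, 2001), and Daskalakis and Papadimitriou (2015) use moment matching for sums of indicators. Here we need an error that is quadratic in the reciprocal of the number of terms, uniformly over the Gaussian and Poisson regimes. Write $\chi_S(t)=\mathbb Ee^{it\cdot S}$.

**Lemma 4 (compression)** *Let $S$ have size at most $A$, and let $0<v<1/2$ and $\Lambda\ge1$. Put $N=C(A\Lambda+\ln(1/v))^D$ and $\omega(t)=(1+|t|)e^{6A|\mathrm{Im}\,t|}$. There is a Bernoulli sum $\tilde S$ of size at most $4A$, with at most $2A/v+N$ terms, such that*
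$$\chi_{\tilde S}(t)=\chi_S(t)e^{r(t)},\qquad|r(t)|\le CNv^2\omega(t)^6.$$
*This holds, with $r$ analytic, on the set of $t\in\mathbb C^D$ where $|t|\le\Lambda$ and $v\,\omega(t)^2\le c$.*

*Proof.* Let $\zeta(w,a)$ be the centered variable supported on the two roots of $x^2=ax+w$. Its variance is $w$. Each nonconstant term of $S$, once centered, has the form $\zeta(v_k,a_k)u_k$ with $|u_k|=1$ and $|a_k|\le A$. Moreover $\sum_kv_k\le A$. Keep the mean of $S$ and the terms with $v_k\ge v$, of which there are at most $A/v$.

Define, by continuity at $a=0$,
$$g_s(a)=\frac{e^{isa}-1-isa}{a^2},\qquad h_s(a)=\frac{g_s(2a)-g_s(a)-ag_s'(a)}{a^2}.$$
Let $s=u\cdot t$ with $|u|=1$, and let $w\le2v$. The appendix shows that, for $|a|\le3A$, we have $|g_s|\le\omega^2$, $|h_s|\le\omega^4$ and
$$\ln\mathbb Ee^{is\zeta(w,a)}=wg_s(a)-2w^2h_s(a)+O(w^3\omega^6).\tag{9}$$
It also shows that, for $|a|\le A$,
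$$\begin{aligned}\mathbb Eg_s(a+\zeta(w,a))&=g_s(a)+wh_s(a)+O(w^2\omega^6),\\ \mathbb Eh_s(a+\zeta(w,a))&=h_s(a)+O(w\omega^6).\end{aligned}\tag{10}$$

Put $q_s=g_s-2vh_s$. For a term with $v_k<v$, apply (10) with $w=2(v-v_k)$ and compare with (9):
$$\ln\mathbb Ee^{is\zeta(v_k,a_k)}=v_k\,\mathbb Eq_s(a_k+\zeta(w,a_k))+O(v_kv^2\omega^6).$$
Summing, these terms have joint log characteristic function
$$\textstyle\int q_{u\cdot t}(a)\,\Gamma(da,du)+O(Av^2\omega^6),$$
where $\Gamma$ is a positive measure of mass at most $A$, supported on $|a|\le3A$.

The entire function $s\mapsto q_s(a)$ is bounded by $e^{CA\Lambda}$ on $|s|\le2\Lambda$. Its Taylor polynomial of degree $C(A\Lambda+\ln(1/v))$ is therefore within $v^2$ of it on $|s|\le\Lambda$. Substitute $s=u\cdot t$. Carathéodory's theorem gives at most $N$ points $(a_j,u_j)$, with masses $V_j>0$, that have the same total mass as $\Gamma$ and integrate every coefficient of this polynomial in $t$ as $\Gamma$ does.

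For each $j$, take $n_j=\lceil V_j/v\rceil$ independent copies of $\zeta(V_j/n_j,a_j)u_j$. Since $|V_jv-V_j^2/n_j|\le v^2$, (9) shows that they contribute
$$V_j\,q_{u_j\cdot t}(a_j)+O((1+V_j)v^2\omega^6).$$
Replace the terms with $v_k<v$ by these copies. There are at most $A/v+N$ of them, their jumps are at most $\sqrt{9A^2+4v}\le4A$, and the total variance is unchanged. $\square$

### 4.2 The cube-root bound

**Theorem 2** *Every data set satisfying (6) has $\Delta\le CM^{1/3}(T\ln M)^C$.*

*Proof.* By (3), $\Delta\le CM$, so we may assume that $M$ is large. Take $S$ and $S_1$ from Lemma 3. Apply Lemma 4 to $S_1$ with $v=M^{-1/3}$ and $\Lambda=\ln M$. The result $S_2$ has size at most $C\ell^C$ and at most $CM^{1/3}\ell^C$ terms.

Fourier inversion gives
$$\|p_{S_2}-p_{S_1}\|_\infty\le\int_{\mathbb R^D}|\chi_{S_2}-\chi_{S_1}|\,e^{-|t|^2/2}dt\le CM^{-2/3}\ell^C.$$
Hence $p_{S_2}(Y_n)\ge p_S(Y_n)-\delta$ for all $n$, with $\delta=CM^{-2/3}\ell^C$. If $\delta>c_0/2$, the theorem follows from $\Delta\le CM$. Otherwise, by (7), $p_{S_2}\ge c_0/4$ within distance $c_0/4$ of some data point.

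Take a $(c_0/4)$-net of the ball of radius $2T$, with $N_0\le CT^D$ points. Add to $S_2$ a term at each point of the net, with odds $\rho=4\delta/c_0$. The new sum $S_3$ satisfies
$$p_{S_3}(Y_n)\ge(1+\rho)^{-N_0}\big(p_{S_2}(Y_n)+\rho c_0/4\big)\ge(1+\rho)^{-N_0}p_S(Y_n).$$
Thus $\ln L(S_3)\ge\ln L_{\max}-1-C\delta MT^D$. Lemma 2, applied to $S_3$, completes the proof. $\square$

Call a sequence of data sets *light-tailed* if (6) holds with $B$ fixed and $T=M^{o(1)}$. An i.i.d. sequence with all moments finite is almost surely light-tailed.

**Corollary 1** *For light-tailed data and any $\delta>0$, $\mathbb P(K_+>M^{1/3+\delta}\mid\mathbf Y)\to0$. The posterior error tends to zero if we keep the first $\lceil M^{1/3+\delta}\rceil$ atoms of the stick-breaking construction. It also tends to zero if we keep the first $\lceil(4/3+\delta)\ln M/\ln(1+1/\alpha)\rceil$ rounds.*

*Proof.* Combine Theorems 1 and 2. It remains only to check that keeping $K$ atoms gives $\mathbb Et\le Ce^{-cK}$. The first $\lfloor K/(2\gamma)\rfloor$ rounds contain more than $K$ atoms with probability at most $e^{-cK}$. On that event, apply the Cauchy–Schwarz inequality to the total weight of $H$. Off it, $t$ is at most the weight of the later rounds. $\square$

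## 5 Data that Need Many Atoms

We now consider data in which a feature can occur more than once. A *Poisson dictionary density* $p_0$ is the density of $\sum_{l=1}^IN_l\vartheta_l+\epsilon$, where the $N_l$ are independent Poisson or Bernoulli counts. We require that $N_1\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$, and that $\vartheta_1$ lie outside the span of the other $\vartheta_l$. The simplest example is one Poisson count observed with Gaussian noise.

### 5.1 An obstruction of third order

Choose $u$ with $u\cdot\vartheta_1=1$ and $u\cdot\vartheta_l=0$ for $l>1$. Since $\pi$ denotes weights, we write $\varpi=3.14\ldots$. Define
$$d_H=\sup_{|t|\le2\varpi}\Big|\int e^{itu\cdot y}(p_H-p_0)(y)\,dy\Big|\le\|p_H-p_0\|_1.$$
The next lemma reads off the signed Lévy measure of a Bernoulli sum at the points $1$ and $3$. See Lindner et al. (2018) for such signed measures.

**Lemma 5** *There are a bounded function $\psi$ with $\int\psi p_0=0$ and a constant $C_1$ such that every $H$ with at most $k$ atoms, $k\ge1$, satisfies*
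$$\textstyle\int\psi p_H+C_1d_H^2\ge c/k^2\qquad\text{and}\qquad d_H\ge c/k^2.$$

*Proof.* For any bounded $\psi$, both claims hold when $d_H$ exceeds a fixed constant, provided $C_1$ is large and $c$ is small. So assume that $d_H$ is small.

Project the Bernoulli sum onto $u$. Its characteristic function is
$$\chi(t)=e^{ibt}\textstyle\prod_l(1-\pi_l+\pi_le^{i\theta_lt}),$$
with real $\theta_l$ and $\pi_l\le1/2$. Let $\chi_0(t)=\exp(\lambda(e^{it}-1))$. On $|t|\le2\varpi$ we have $|\chi|\ge c$ and
$$r:=\ln(\chi/\chi_0)=\chi/\chi_0-1+O(d_H^2)=O(d_H).\tag{11}$$
Let $n_l$ be an integer nearest to $\theta_l$. Evaluation at $2\varpi$ gives
$$\Xi:=-\mathrm{Re}\,r(2\varpi)\ge\sum_l2\pi_l(1-\pi_l)\sin^2(\varpi\theta_l)\ge2\sum_l\rho_l(\theta_l-n_l)^2.$$

For $n\in\{1,3\}$ define the linear functional
$$\Phi_n(r)=\frac1{2\varpi}\int_{-2\varpi}^{2\varpi}r(t)e^{-int}\Big(1-\frac{|t|}{2\varpi}\Big)dt.$$
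It sends $e^{ixt}$ to $F_n(x)=\sin^2(\varpi(x-n))/(\varpi(x-n))^2$. At each integer $j$ we have $F_n(j)=\mathbf 1\{j=n\}$ and $F_n'(j)=0$, and $F_n''$ is bounded. In particular, $\Phi_n$ annihilates affine functions of $t$.

Every factor of $\chi$ has modulus at least $c$ on $[-2\varpi,2\varpi]$. We treat the factors in two groups.

*Case $|\theta_l|<1/2$.* The logarithm of the factor has second derivative $O(\rho_l\theta_l^2)$. These factors contribute $O(\Xi)$ to $\Phi_n(r)$.

*Case $|\theta_l|\ge1/2$.* At $t=\varpi/\theta_l$ the factor equals $1-2\pi_l$, so $\rho_l\le1-c$. Its logarithm is a constant plus $\sum_{j\ge1}(-1)^{j-1}\rho_l^je^{ij\theta_lt}/j$. Also,
$$F_n(j\theta_l)=\mathbf 1\{jn_l=n\}+O(j^2(\theta_l-n_l)^2).$$

Adding the two groups gives
$$\lambda+\Phi_1(r)=\sum_{n_l=1}\rho_l+O(\Xi),\qquad \Phi_3(r)=\sum_{n_l=3}\rho_l+\frac13\sum_{n_l=1}\rho_l^3+O(\Xi).$$
Since $\Phi_1(r)$ and $\Xi$ are $O(d_H)$, the first identity gives $\sum_{n_l=1}\rho_l\ge\lambda/2$. By Hölder's inequality and the second identity, for some constant $C_2$,
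$$\mathrm{Re}\,[\Phi_3(r)-C_2\,r(2\varpi)]\ge\lambda^3/(24k^2).$$

Let $\psi(y)$ be the left side with $r(t)$ replaced by $e^{itu\cdot y}/\mathbb E_{p_0}e^{itu\cdot Y}-1$. Then $\psi$ is bounded and has mean zero under $p_0$. Moreover, $\int\psi p_H$ is the left side with $r$ replaced by $\chi/\chi_0-1$. The first claim now follows from (11). The second follows from the first, because $|\int\psi p_H|\le Cd_H$. $\square$

### 5.2 The number of features

We say that a statement holds *a posteriori* if its posterior probability tends to one in probability. Fix $\beta_0>0$ with $\beta_0\|\psi\|_\infty\le1/2$ and $64C_1\beta_0\le1$. For $0\le\beta\le\beta_0$, the function $p_\beta=(1-\beta\psi)p_0$ is a density with all moments finite.

**Theorem 3** *Let the data be i.i.d. from $p_\beta$. Put $\kappa=3$ if $\beta>0$ and $\kappa=5$ if $\beta=0$, and let $k_M=(M/\ln M)^{1/\kappa}$. Then a posteriori*
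$$c\,k_M\le K_+\le C\,k_M.$$
*Moreover, take any sequence of priors on measures with at most $K=o(k_M)$ atoms. Its posterior error tends to one in probability. With probability tending to one, its marginal likelihood is at most $\exp(-cM/K^{\kappa-1})\,\mathbf m_\infty$.*

Thus for $\beta>0$, a logarithmic truncation loses a factor $\exp(cM/\ln^2M)$ in marginal likelihood. The proof follows the scheme of Ghosal et al. (2000) and Kleijn and van der Vaart (2006): we bound the marginal likelihood from below, and the contribution of the alternatives from above.

*Proof.* Let $L_0=\prod_np_0(Y_n)$ and $j=\lceil k_M\rceil$. The appendix constructs a Bernoulli sum of bounded size, with $O(j)$ terms, whose density $q_j$ satisfies
$$\mathbb E_{p_0}\ln(p_0/q_j)\le Cj^{-4},\qquad\mathbb E_{p_0}\ln^2(p_0/q_j)\le Cj^{-4}.\tag{12}$$
Under $p_\beta$, the variable $\ln(p_0/q_j)$ therefore has mean at most $Cj^{1-\kappa}$ and variance at most $Cj^{-4}$. Note that $Mk_M^{1-\kappa}=k_M\ln M$. Chebyshev's inequality and Lemma 2, with $T=M$, show that with probability tending to one
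$$\mathbf m_\infty\ge L_0\exp(-Ck_M\ln M).\tag{13}$$

*The alternatives.* Put $f_t(y)=e^{itu\cdot y}-\mathbb E_{p_0}e^{itu\cdot Y}$ and
$$Z(t)=\frac1M\sum_n\frac{f_t(Y_n)}{1-\beta\psi(Y_n)}.$$
The summands have mean zero, $Z(0)=0$, and $\mathbb E|Z'(t)|^2\le C/M$. So the event $\mathcal G$ that $\sup_{|t|\le2\varpi}|Z(t)|\le\sqrt{\ln M/M}$ has probability tending to one.

Fix $H$ and write $d=d_H\le2$. Choose $t$ and a phase $\phi$ so that $f=\mathrm{Re}(e^{i\phi}f_t)$ has $\int fp_H=d$. Put $F=df/(16(1-\beta\psi))$, so that $|F|\le1/2$. From $e^{-F}\le1-F+F^2$ we get
$$\int p_H(1-\beta\psi)e^{-F}\le1-\beta\int\psi p_H-\frac{d^2}{32}.$$
On $\mathcal G$ we have $\sum_nF(Y_n)\le Md^2/64+(\ln M)/16$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{L(H)}{L_0}\Big]\le M^{1/16}\exp\Big\{-M\Big(\beta\int\psi p_H+\frac{d^2}{64}\Big)\Big\}.$$
If $H$ has at most $k$ atoms, Lemma 5 bounds the term in parentheses below by $ck^{1-\kappa}$. Passing to the limit, that term is nonnegative for every $H$.

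Let $Q$ be any distribution on measures with at most $k\le\infty$ atoms, not depending on the data. By Fubini's theorem and Markov's inequality, with probability tending to one,
$$\textstyle\int L\,dQ\le ML_0\exp(-cMk^{1-\kappa}).\tag{14}$$

*The bounds on $K_+$.* For the lower bound, combine (13), (14) and Lemma 1, with $k$ a small multiple of $k_M$. For the upper bound, use (5) with $s=k/\xi$, and bound $\mathbf m^{(s)}$ by (14) with no restriction on the number of atoms. This gives
$$\mathbb P(K_+\ge k\mid\mathbf Y)\le M(e\xi/k)^k\exp(Ck_M\ln M),$$
which tends to zero when $k$ is a large multiple of $k_M$.

A prior with $K$ atoms forces $K_+\le K$, so its posterior error tends to one. The claim about its marginal likelihood follows from (13) and (14). $\square$

### 5.3 Data from a limit of the model

Call $p_0$ a *limit density* if it is the density of $S+\epsilon$, where $S$ is a weak limit of Bernoulli sums of uniformly bounded size. This class includes Gaussian $S$, the Poisson dictionaries, and every infinitely divisible $S$ with compactly supported Lévy measure. The Poisson dictionaries are its worst case.

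**Theorem 4** *Let the data be i.i.d. from a limit density $p_0$, and let $\delta>0$. Then a posteriori*
$$K_+\le M^{1/5+\delta},\qquad\|p_H-p_0\|_1\le M^{-2/5+\delta}.$$
*If $p_0$ is a Poisson dictionary density, then a posteriori*
$$c\,(\ln M/M)^{2/5}\le\|p_H-p_0\|_1\le C\,(\ln M/M)^{2/5}.$$

The proof is in the appendix. In the second case, Lemma 5 shows that every model with $O(\ln M)$ atoms has $L_1$ error at least $c/\ln^2M$. Keeping the usual number of atoms thus turns a polynomial rate into one that is at best logarithmic.

## 6 Conclusion

We have determined the exact exponent for the number of atoms needed to approximate a linear-Gaussian beta process posterior. Truncating rounds and truncating atoms behave alike under the prior, but they differ after conditioning on data. A logarithmic number of rounds is safe on all light-tailed data, yet the posterior may place $M^{1/3+o(1)}$ atoms in those rounds.

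Our results keep the dimension, noise variance and hyperparameters fixed. The lower bounds concern specific distributions, and we do not claim that polynomial growth is typical. Theorem 1 also covers features with Gaussian coefficients, as in the experiments of Paisley, Blei and Jordan (2012), but we have not determined the regret of that model.

## Appendix

**Proof of Lemma 2** We have $|b|\le2KA$, so the shift can be split into $2K$ atoms of weight one and norm at most $A$. Thus $S$ is given by $K'\le3K$ atoms with $|\theta_k|\le A$. Put $\eta=1/(2MK')$. Let $U_k$ be the set of $(\theta,\pi)$ with
$$|\theta-\theta_k|\le(3MK'^2AT)^{-1},\qquad\pi-(1-\eta)\pi_k\in[\eta/3,2\eta/3].$$
Then $\exp\{-C(A^2+\ln(MKT))\}\le\nu(U_k)\le C$.

Move each atom to any point of its $U_k$. The probability of each pattern for one observation is multiplied by at least $(1-\eta)^{K'}$. The corresponding Gaussian log density changes by at most $1/M$. The likelihood therefore stays above $L(S)/(2e)$.

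Let $U=\bigcup_kU_k$. With probability at least $e^{-\nu(U)}\prod_k\nu(U_k)/K'!$, the process has exactly $K'$ points in $U$, which can be ordered so that the $k$th lies in $U_k$. Independently, no atom outside $U$ is observed with probability at least $e^{-\xi}$. Multiply these three bounds. $\square$

**Proof of (9) and (10)** We have
$$g_s(a)=-s^2\int_0^1(1-x)e^{ixsa}dx,\qquad h_s(a)=\int_0^1(1-x)g_s''(a+xa)\,dx.\tag{15}$$
For $|a|\le3A$ these give $|g_s|\le\omega^2$, $|h_s|\le\omega^4$ and $|h_s''|\le4\omega^6$.

Let $y(s)$ be the logarithmic derivative of $\mathbb Ee^{is\zeta}$, where $\zeta=\zeta(w,a)$. Since $\zeta^2=a\zeta+w$, we have $y'=iay-w-y^2$ and $y(0)=0$. (This expresses the quadratic variance function of the Bernoulli family; see Morris, 1982.) Along the segment from $0$ to $s$,
$$y(s)=-\int_0^se^{ia(s-x)}(w+y(x)^2)\,dx.$$
Since $w\omega^2$ is small, continuity gives $|y|\le2w\omega$ on the segment. Substituting twice yields $y=wy_1+w^2y_2+O(w^3\omega^5)$. Here $y_1'=iay_1-1$ and $y_2'=iay_2-y_1^2$, and both vanish at zero. The solutions are
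$$y_1=\frac{i(e^{isa}-1)}a=\partial_sg_s(a),\qquad y_2=-\frac{i(e^{2isa}-1)}{a^3}-\frac{2se^{isa}}{a^2}=-2\partial_sh_s(a).$$
Integration gives (9).

Exponentiating (9) shows that, for $F(a)=e^{ixsa}$ with $0\le x\le1$,
$$\mathbb EF(a+\zeta)=F(a)+w\,\frac{F(2a)-F(a)-aF'(a)}{a^2}+O(w^2\omega^4|F(a)|).$$
Integrating over $x$ as in (15) gives the first part of (10). The second part is Taylor's theorem, since $\mathbb E\zeta=0$ and $|a+\zeta|\le3A$. $\square$

**Proof of (12)** Replace each Poisson count, of mean $\lambda$ say, by $z_1+\dots+z_j+2z'$. Give each $z_l$ odds $\lambda/j$, and give $z'$ odds $\lambda^2/(2j)$. The probability of the value $n$ is proportional to
$$\frac{\lambda^n}{n!}(P_n+xP_{n-2}),\qquad x=\frac{n(n-1)}{2j},\qquad P_n=\prod_{0\le l<n}(1-l/j)_+.$$
Now $1-x\le P_n\le1-x+x^2/2$ and $1-x\le P_{n-2}\le1$. So this probability is the Poisson probability times $1+O((1+n)^4/j^2)$.

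The ratio $\varrho=q_j/p_0$ is the conditional expectation, given $Y$, of the product of these factors. Hence $\mathbb E_{p_0}(\varrho-1)^4\le Cj^{-8}$.

Where $\varrho\ge1/2$, both $\ln^2\varrho$ and $\varrho-1-\ln\varrho$ are at most $4(\varrho-1)^2$. The event $\varrho<1/2$ has probability at most $Cj^{-8}$, and on it $|\ln\varrho|\le C(1+|Y|^2)$ by (4). By the Cauchy–Schwarz inequality, it contributes $O(j^{-4})$ to both expectations. Since $\mathbb E_{p_0}\varrho=1$, (12) follows. $\square$

**Proof of Theorem 4** We may assume that $\delta$ is small.

*Approximating $p_0$.* Weak convergence of Bernoulli sums implies $L_1$ convergence of their densities. Choose $S$ of bounded size whose density $p$ has $\|p-p_0\|_1\le M^{-2}$. Apply Lemma 4 with $v=M^{-1/5}$ and $\Lambda=(\ln M)^{3/4}$, and let $\tilde p$ be the density of $\tilde S$. Then $\tilde S$ has $O(M^{1/5})$ terms, and on the complex ball $|t|\le\Lambda$,
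$$|e^r-1|\le\eta=M^{-2/5+o(1)}.$$

By Cauchy's estimate, the Taylor coefficients of $e^r-1$ of total degree $l$ have absolute sum at most $\eta(C/\Lambda)^l$. Let $P$ be the Taylor polynomial of degree $n=\lceil\ln M\rceil$, and let $M$ be large. For real $t$ with $|t|\le(\ln M)^{5/8}$, we have $|e^r-1-P|\le M^{-3}$. For larger real $t$, we have $|P(t)|\le e^{Cn|t|/\Lambda}\le e^{|t|^2/4}$. Fourier inversion gives, uniformly in $y$,
$$\tilde p=p+p_1+O(M^{-2}),\qquad p_1=\mathrm{Re}\,P(i\partial)p.$$

For a multi-index $\mathbf a$ with $|\mathbf a|\le n$, the Cauchy–Schwarz inequality gives
$$\int(\partial^{\mathbf a}p)^2/p\le\int(\partial^{\mathbf a}\varphi)^2/\varphi=\mathbf a!\le n^{|\mathbf a|}.$$
Hence $(\int p_1^2/p)^{1/2}\le\eta\sum_l(C\sqrt n/\Lambda)^l\le2\eta$. Pointwise, $(\sqrt{\tilde p}-\sqrt p)^2\le2p_1^2/p+O(M^{-2})$.

The densities $p_0,p,\tilde p$ have uniformly bounded $\mathbb Ee^{|Y|}$, so the region $|y|>4\ln M$ is negligible below. By (4) and the inequality $x\ln x-x+1\le C(1+\ln_+x)(\sqrt x-1)^2$,
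$$\int p_0\ln\frac{p_0}{\tilde p}\le C\int(1+|y|^2)\big(\sqrt{p_0}-\sqrt{\tilde p}\big)^2\le M^{-4/5+o(1)}.$$
The positive part of $\ln(L_0/L(\tilde S))$ has mean at most $1+M\int p_0\ln(p_0/\tilde p)$. Markov's inequality and Lemma 2 now give (13) with $k_M=M^{1/5+\delta/2}$. For a Poisson dictionary we keep $k_M=(M/\ln M)^{1/5}$.

*Upper bounds.* Since $\mathbb E[L(H)/L_0]=1$ for every $H$, (5) and (13) give $K_+\le Ck_M$ a posteriori, as in Theorem 3.

Let $k$ be a large multiple of $k_M$. Let $\mathcal F$ be the set of $H$ that have at most $k$ atoms of weight above $M^{-3}$, all with $|\theta|\le M$, and remaining weight at most $1/M$. The number of such atoms is Poisson with mean $O(\ln M)$. The remaining weight $t$ has $\mathbb Ee^{M^3t}\le C$. So $\mathcal F^c$ has prior probability at most $\exp(-k\ln M/7)$ for large $M$, and by (13), $H\in\mathcal F$ a posteriori.

The densities from $\mathcal F$ have an $L_1$ net of radius $3/M$ with at most $\exp(Ck\ln M)$ elements. Let $\varepsilon=C'\sqrt{k\ln M/M}$. For each element $q$ with $\|q-p_0\|_1\ge\varepsilon/2$, test $p_0$ against $q$ using the empirical frequency of the set $\{q>p_0\}$. By Hoeffding's inequality, the error is at most $e^{-cM\varepsilon^2}$ under $p_0$ and under every density within $3/M$ of $q$.

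For large $C'$, all these tests accept $p_0$ with probability tending to one. The expectation of $L(H)/L_0$ on that event is at most $e^{-cM\varepsilon^2}$ for each $H\in\mathcal F$ with $\|p_H-p_0\|_1>\varepsilon$. By (13), $\|p_H-p_0\|_1\le\varepsilon$ a posteriori.

*Lower bound.* Let $p_0$ be a Poisson dictionary density. By (1), the unobserved atoms have posterior expected total weight $\gamma\alpha/(\alpha+M)$. Deleting them changes $p_H$ in $L_1$ by at most twice their weight. A posteriori at most $Ck_M$ atoms remain, so Lemma 5 gives $\|p_H-p_0\|_1\ge c/k_M^2$. $\square$
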